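# NON-SMOOTH OPTIMIZATION VIA MONOTONIC STOCHASTIC SEARCH: THE IMPROVE-OR-STAY BIT IS ENOUGH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the minimization of a Lipschitz function $f:\mathbb R^d\to\mathbb R$ by *monotonic search*. The method proposes a point, learns only whether it is at least as good as the current one, and must move there if it is. Such methods can jam at kinks, and their known guarantees without smoothness are asymptotic or exponential in $d$. We show that the Monotonic Stochastic Search (MSS) algorithm and its persistent variant do need $e^{\Omega(d)}$ trials on a simple convex function, under every step-size rule. We then show that monotonicity is not the cause. For convex $G$-Lipschitz objectives with a minimizer within distance $R$, we give a monotonic search that reaches accuracy $\varepsilon$ in $\tilde{\mathcal O}(d\min\{d,G^2R^2/\varepsilon^2\})$ trials. Up to logarithmic factors, this is optimal even among algorithms that read exact function values. For arbitrary Lipschitz objectives, we show that MSS with momentum and backtracking reaches a Goldstein stationary point in polynomially many trials. To our knowledge, these are the first polynomial bounds for monotonic search on either class.

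## 1 INTRODUCTION

We consider methods that hold a current point $\theta\in\mathbb R^d$, $d\ge2$, and access $f$ through a single operation:

> **TRY**$(y)$: if $f(y)\le f(\theta)$, set $\theta\leftarrow y$ and report *success*. Otherwise report *failure*.

We call such a method a *monotonic search*. It may use memory and randomness, including in its starting point, and its cost is the number of trials. The MSS algorithm of Anonymous (n.d.) repeats TRY$(\theta+\alpha_ts_t)$ with $s_t\sim\mathcal N(0,I_d)$. Classical random search (Matyas, 1965) and the (1+1) evolution strategy use the same interface. Forced selection of this kind has been studied in discrete domains by Doerr & Lengler (2015), with limited memory.

Two lines of work are relevant. The first uses function values or comparisons between freely chosen points. Convex Lipschitz functions can then be minimized with $\tilde{\mathcal O}(d^2)$ values (Protasov, 1996; Lee et al., 2018) or $\tilde{\mathcal O}(d/\varepsilon^2)$ values (Duchi et al., 2015). These rates are nearly optimal (Kerger, 2026; Zhang et al., 2026). Comparisons give near-optimal rates in the smooth convex case (Zhang & Li, 2024; Richtárik & Mahran, 2026). Goldstein stationary points can be found at polynomial cost from values (Kornowski & Shamir, 2024) or from noisy comparisons with a known link (Chayti et al., 2026).

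The second line analyzes methods that only move downhill. Their polynomial bounds rely on smoothness (Bergou et al., 2020; Golovin et al., 2020). Beyond smoothness, Anonymous (n.d.) proves asymptotic stationarity of MSS for continuously differentiable $f$. That paper also introduces pMSS, which repeats a step as long as it gives sufficient decrease. Glasmachers (2017) discusses premature convergence on ridges. For Lipschitz $f$, the direct-search bound of Palmieri et al. (2026) contains a factor $\varepsilon^{1-d}$.

The methods of the first line do not transfer to the second. A monotonic search has no membership oracle for a fixed set, because each success replaces the sublevel set being probed. Moreover, the current point may sit at a corner of that set, where almost every trial fails.

**Our Contribution & Related Work.** We prove the following results.

- **An exponential lower bound for MSS and pMSS.** Both stall on a norm for $e^{\Omega(d)}$ trials, even with adaptive step sizes and a randomly perturbed start (Theorem 1).

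- **An optimal monotonic search for convex functions (cMSS).** Algorithm 3 matches the complexity of exact function values up to logarithms (Theorem 2). Its main new component is a persistent search in a plane, which follows a kink without ever landing too close to it. We combine this with three known ideas. A line search produces a subgradient orthogonal to the line (see Drori & Taylor, 2020). A convex function is almost linear near a random point (Lee et al., 2018). A direction can be recovered by bisecting coordinate ratios (Zhang & Li, 2024).

- **A polynomial monotonic search for all Lipschitz functions (mMSS).** Algorithm 4 adds momentum and backtracking to MSS (Theorem 3). Biasing trials toward past successes goes back to Matyas (1965) and Solis & Wets (1981). Analyzing a direction through online regret is due to Cutkosky et al. (2023). The new step is an identity for the first successful trial of a backtracking scan, which shows that a short step improves the momentum.

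Throughout, $\|\cdot\|$ is the Euclidean norm and $\Pi$ is the projection onto the unit ball. The letter $s$ denotes a fresh $\mathcal N(0,I_d)$ vector, and $C$ is a sufficiently large absolute constant. Proofs are in the appendix.

## 2 CONVERGENCE ANALYSIS FOR THE CLASS OF NON-SMOOTH CONVEX FUNCTIONS

### 2.1 Lower bound for MSS and pMSS algorithms

Both algorithms draw a direction $s$ and try the step $\alpha s$. MSS then draws a new direction. pMSS tries the same step again whenever it decreased $f$ by at least $c\alpha^2$, for a fixed $c>0$.

**Theorem 1.** *Let $d\ge8$ and $f(\theta)=\|(\theta_2,\dots,\theta_d)\|+|\theta_1|/(100d)$. Start MSS or pMSS within distance $1/(1000d)$ of $(1,0,\dots,0)$. The step size for each new direction may depend arbitrarily on the past. With probability at least $0.9$,*
$$f(\theta^t)-\min f\ge\frac1{200d}\qquad\text{for all }t\le\tfrac1{50}e^{(d-1)/32}.$$

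**Remark 1.** No monotonic search is efficient if it must start exactly at a prescribed point, say $0$. Let $f(y)=\|y-\langle y,v\rangle v\|+|\langle y,v\rangle-1|$, where $v$ is a uniformly random unit vector. A trial $y\ne0$ succeeds only if $\langle y,v\rangle\ge\|y\|/\sqrt2$. Hence $T$ trials leave the origin with probability at most $Te^{-d/4}$. Our algorithms therefore start from a small Gaussian perturbation of the given point.

### 2.2 Convergence analysis for cMSS algorithm

**Assumption 1.** *$f$ is convex and $G$-Lipschitz, and it has a minimizer $\theta^\star$ within distance $R$ of a given point $\theta^0$.*

**Theorem 2.** *Under Assumption 1, let $0<\varepsilon<GR$ and $\beta\in(0,1)$. Algorithm 3 is a monotonic search that makes*
$$\mathcal O\left(d\,\min\Big\{\frac{G^2R^2}{\varepsilon^2},\ d\log\frac{8GR}{\varepsilon}\Big\}\,\log^4\frac{2dGR}{\varepsilon\beta}\right)$$
*trials. With probability at least $1-\beta$, its final point satisfies $f(\theta)-f(\theta^\star)\le\varepsilon$.*

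**Remark 2 (optimality).** A monotonic search with $T$ trials can be simulated with $T+1$ function values. Zhang et al. (2026) show that randomized algorithms need $\tilde\Omega(d\min\{d,\varepsilon^{-2}\})$ exact values to minimize a convex Lipschitz function $g$ on the unit ball to small accuracy $\varepsilon$. This transfers to Assumption 1 by the standard radial extension. If $g$ is 1-Lipschitz and $g(0)=0$, set $f(y)=t\,(g(y/t)+2)$ with $t=\max\{1,\|y\|\}$. Then $f$ is convex and 3-Lipschitz, equals $g+2$ on the ball, and satisfies $f(y)\ge g(y/t)+2$. So Theorem 2 is optimal up to logarithmic factors.

By rescaling, we assume from now on that $\theta^0=0$ and $G=R=1$.

**Outer loop.** The algorithm keeps an auxiliary point $c$ in the unit ball, initially $0$. Each iteration finds a unit vector $n$ with
$$\langle n,c-\theta^\star\rangle\ge\varepsilon/4,\tag{1}$$
unless $\theta$ is already $\varepsilon$-optimal. It then updates $c$ by one of two rules:

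- **(a)** Set $c\leftarrow\Pi(c-\varepsilon n/4)$. This rule uses $N=\lfloor16/\varepsilon^2\rfloor+1$ iterations.
- **(b)** Intersect a set $\Omega$, initially the unit ball, with $\{y:\langle n,y-c\rangle\le0\}$, and let $c$ be its centroid. This rule uses $N=\lceil3d\ln(8/\varepsilon)\rceil$ iterations.

We take the rule with smaller $N$. The algorithm generally cannot move to $c$. Instead, it minimizes $f$ along the line through $\theta$ and $c$, and measures how this minimum changes when the line is translated. The resulting gradient is orthogonal to the line, so it gives a cut through $c$.

**Scales.** Let $\kappa=2^{-L}$ be the largest power of two below $(\varepsilon\beta/(Cd))^4$. Put $\gamma=\kappa^5$ and $M=2^{13}$. Iteration $k$ uses $\rho=\rho_k=\kappa^{40k}$ and
$$\tau=\rho\kappa^{-3},\quad \nu=\rho\kappa^{-1},\quad h=\rho\kappa^{9},\quad \eta=\rho\kappa^{15},\quad H_1=\rho\kappa^{30},\quad H_2=\rho\kappa^{50}.$$
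All of these are powers of two.

**Local coordinates.** Iteration $k$ has a unit direction $e$ and a center $m$. For $u\perp e$, write $(u,t)$ for the point $m+u+te$, and call $t$ its *height*. Define
$$I=\{t:\|m+te\|\le3+k/N\},\qquad W=[-\tau,\tau]\cap(I+[-\nu,\nu]),\qquad \psi(u)=\min_{t\in W}f(u,t).$$
The function $\psi$ is convex and 1-Lipschitz. Let $t^\star(u)$ be the smallest minimizer. The *slack* of $(u,t)$ is $|t-t^\star(u)|$. A point is *ready* if $t\in W$, $f(u,t)\le\psi(u)+\eta$, and its slack is at least $\kappa\eta$.

---
**Algorithm 1** LINE$(J,y,\sigma_{\min},\rho)$, for a segment $J$ parallel to $e$ and a center $y\in J$

1. Let $\sigma_0$ be the least power of two that is at least the length of $J$.
2. **For** $\sigma=\sigma_0,\sigma_0/2,\dots,\sigma_{\min}$, and for $y'=y+\sigma e$ and then $y'=y-\sigma e$:
   - If $y'\in J$, TRY$(y'+\rho s)$. On success, set $y\leftarrow y'$ and pass to the next $\sigma$.
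3. **Return** $y$.
---

**Lemma 1.** *Suppose that the initial point and all trial points lie within $\nu$ of their centers. If LINE uses $j$ values of $\sigma$, it returns $y$ with $f(y)\le\min_Jf+4j\nu+\sigma_{\min}$. This holds for any $\nu\ge 0$.*

When $\theta=(u,t)$, we write POLISH for LINE$(\{u\}\times W,\theta,\eta,0)$. It changes the height by a multiple of $\eta$ and ends with $f(\theta)\le\psi(u)+\eta$.

The next routine tries to move in a unit direction $w\perp e$. It predicts the height of its next step from the slope $a$ of its last successful step.

---
**Algorithm 2** SLIDE$(w,H_{\min})$

1. Set $a=0$.
2. **Repeat** the following *phase* $22L$ times:
   - For $H=h,h/2,\dots,H_{\min}$, and within that for $\sigma=2\tau,\tau,\dots,\gamma H$, draw $\xi$ uniformly from $[0,1)$ and TRY the grid
   $$\theta+Hw+\big(aH+\sigma(i+\xi)\big)e,\qquad i=-M,\dots,M.$$
   Skip points whose height is outside $W$. End the phase at the first success.
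   - If there was no success, return *stuck*. If the success had $H=h$, return *done*. Otherwise set $a\leftarrow a+\sigma(i+\xi)/H$.
3. **Return** *stuck*.
---

**Lemma 2.** *Let $H_{\min}\in\{H_1,H_2\}$, and let $W$ have length at least $\tau$. Suppose that $\theta=(u_0,t_0)$ has $t_0\in W$ and slack at least $\kappa^{-14}H_{\min}$. Suppose also that $x\mapsto\psi(u_0+xw)+\gamma x$ is nonincreasing on $[0,h/\kappa]$. Then SLIDE$(w,H_{\min})$ returns done with probability at least $1-2\kappa$.*

This yields a test for the sign of a directional derivative of $\psi$.

> **SIGN**$(w)$: Run SLIDE$(w,H_1)$. If it returns *done*, the answer is $-$. Otherwise run SLIDE$(-w,H_2)$, and the answer is $+$. In both cases finish with POLISH.

We will show that SIGN takes a ready point to a ready point. It can therefore be repeated without using up the slack.

---
**Algorithm 3** Monotonic Stochastic Search with cuts (cMSS)

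1. Set $c=m=0$, choose any unit vector $e$, and start at $\theta=\rho_1s$.
2. **For** $k=1,\dots,N$, perform steps 3–7.
3. Set $m\leftarrow$ LINE$(m+Ie,m,\rho_k,\rho_k)$. Define $I,W,\psi$ from this new center, and run POLISH.
4. Draw a uniformly random orthonormal basis $w_1,\dots,w_{d-1}$ of $e^\perp$. If SIGN$(w_1)$ is $-$, replace $w_1$ by $-w_1$.
5. For each $i\ge2$, draw $\xi_i$ uniformly from $[0,1)$. By bisection, find the largest $q_i\in\kappa(\mathbb Z+\xi_i)\cap[-2/\kappa,2/\kappa]$ for which SIGN$\big((w_i-q_iw_1)/\sqrt{1+q_i^2}\big)$ is $+$.
6. Let $n$ be the unit vector along $w_1+\sum_{i\ge2}q_iw_i$, and update $c$. Let $e'$ be a unit vector with $c\in\theta+\mathbb Re'$.
7. Run SLIDE$(-w_1,H_1)$, replacing each trial point $y$ that has $H=h$ by $y+\rho_{k+1}s$. Let $m$ be the center $y$ of the last accepted trial, and set $e\leftarrow e'$.
---

If step 7 is stuck, or if some step is undefined, the algorithm stops at its current point. Two more lemmas show that the signs determine a valid cut.

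**Lemma 3.** *Let $\psi$ be convex and 1-Lipschitz on $e^\perp$, let $U\sim\mathcal N(0,\rho^2I_{d-1})$, and let $g\in\partial\psi(U)$. With probability at least $1-\kappa$, the function $\psi-\langle g,\cdot\rangle$ is $\gamma$-Lipschitz on the ball of radius $\rho\kappa^7$ around $U$.*

**Lemma 4.** *Suppose that Lemma 1 applies to the first line search of step 3, and that $c$ is within $\kappa$ of its line. Let $\theta=(U,t)$ be the resulting point. If $f(\theta)>f(\theta^\star)+\varepsilon$, then every $g\in\partial\psi(U)$ satisfies $\langle g,c-\theta^\star\rangle\ge\varepsilon/2$.*

## 3 CONVERGENCE ANALYSIS FOR THE CLASS OF NON-SMOOTH NON-CONVEX FUNCTIONS

**Assumption 2.** *$f$ is $G$-Lipschitz, and $f(\theta^0)-\inf f\le\Delta$.*

Let $\partial_\delta f(\theta)$ be the convex hull of the Clarke subgradients at points within distance $\delta$ of $\theta$ (Goldstein, 1977). A point is *$(\delta,\varepsilon)$-stationary* if this set contains a vector of norm at most $\varepsilon$.

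**Theorem 3.** *Under Assumption 2, let $\delta>0$, $0<\varepsilon\le G$ and $\beta\in(0,1)$. Algorithm 4 is a monotonic search whose expected number of trials is polynomial in $d$, $G/\varepsilon$, $\Delta/(G\delta)$ and $1/\beta$. With probability at least $1-\beta$, one of its iterates is $(\delta,\varepsilon)$-stationary.*

Rescale so that $G=\delta=1$, and assume without loss of generality that $\Delta\ge1$. The following symbols are local to this section and Appendix C:
$$L=C\ln\frac{2d\Delta}{\varepsilon\beta},\quad \zeta=\frac\beta{40},\quad V=2d+8L,\quad B=\frac V{\varepsilon\zeta},\quad n=\Big\lceil\frac V{\varepsilon^2\zeta^2}\Big\rceil,$$
$$\eta=\frac2{\sqrt{nV}},\quad\sigma_0=\frac1{4nB},\quad D=\frac{\varepsilon\sigma_0}{4\sqrt L}.$$
Let $K$ be the least multiple of $n$ with $\zeta K\ge1+(\Delta+1)/D$. Put $\omega=\zeta/K$, $\Lambda=B\omega^{-4}$ and $T=\Lambda(1+2LK)$. The quantities $K$, $1/\omega$ and $T$ are bounded by fixed polynomials in $d,\Delta,1/\varepsilon,1/\beta$ and $L$. So for large $C$,
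$$Te^{-L}\le\omega\qquad\text{and}\qquad\sqrt d\,e^{-L}/\varepsilon\le\omega^2.\tag{2}$$

---
**Algorithm 4** Monotonic Stochastic Search with momentum (mMSS)

1. Start at $\theta=\theta^0+\sigma_0s$, with $b=0$.
2. **For** rounds $k=1,\dots,K$:
   - Set $\nu_k=\sigma_0e^{-2Lk}$, and draw a Poisson process of rate $\Lambda$ on $[-1,2Lk]$.
   - For its points $x$ in increasing order, set $\sigma=\sigma_0e^{-\max\{x,0\}}$ and TRY$\big(\theta+B(\sigma-\nu_k)b+\sigma s\big)$. End the round at the first success.
   - If that success had $x>0$, set $b\leftarrow\Pi(b+\eta s)$, using its vector $s$.
---

The expected number of trials is at most $KT$. Call a round *long* if it succeeds with $x\le0$, and *short* if it succeeds with $x>0$. Let $q$ be the probability that it is short. Let $\bar s$ be the accepted vector $s$ in a short round, and let $\bar s=0$ otherwise.

We first analyze one round, conditionally on the past, assuming that for some unit vector $v$,
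$$f\text{ is 1-Lipschitz and }f(y+tv)\le f(y)-\varepsilon t\quad\text{for all }y\in\mathbb R^d,\ t\ge0.\tag{3}$$
Short rounds move $b$ toward $v$.

**Lemma 5.** *Under (3), $\mathbb E\|\bar s\|^2\le V$ and $\mathbb E\langle\bar s,v-b\rangle\ge\frac\varepsilon2(q-3\zeta)$.*

To rule out jamming, call $y$ *$\nu$-free* for a function $F$ if $\mathbb P(F(y+\nu s)\le F(y))\ge2\omega^2$.

**Lemma 6.** *Let $F$ be a Borel function, let $\mu$ be a probability measure, and let $\mu_z$ be its translate by $z$. Suppose that $\mathbb E\,\mathrm{TV}(\mu,\mu_Z)\le\omega^2$ for $Z\sim\mathcal N(0,\nu^2I_d/2)$. Then the points that are not $\nu$-free for $F$ have $\mu$-measure at most $4\omega$.*

**Lemma 7.** *Assume (3), and suppose that TRY$(\theta+\nu_ks)$ succeeds with probability at least $\omega^2$. Then in round $k$:*

1. *All trials fail with probability at most $8\omega$.*
2. *The value of $f$ decreases by at least $D$ with probability at least $(1-q-9\omega)/2$.*
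3. *For any fixed Borel $F$, a point that is not $\nu_{k+1}$-free for $F$ is accepted with probability at most $5\omega$.*

**Remark 3 (scope).** Our bounds count trials and assume exact comparisons and real arithmetic. The smallest steps have size $2^{-\mathrm{poly}}$, so we make no claim for ranking oracles whose reliability vanishes with the value gap. The degree of the polynomial in Theorem 3 is large, and we have not optimized it.

## REFERENCES

Anonymous. Derivative-free optimization via monotonic stochastic search. Manuscript under double-blind review, n.d.

K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.

E. H. Bergou, E. Gorbunov, and P. Richtárik. Stochastic three points method for unconstrained smooth minimization. *SIAM Journal on Optimization*, 2020.

C. Borell. The Brunn–Minkowski inequality in Gauss space. *Inventiones Mathematicae*, 1975.

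E. M. Chayti, T. El Bakkali, and O. Saadi. Nonsmooth nonconvex optimization from noisy comparisons: Unbiased gap estimation and the price of preference feedback. arXiv:2602.05622, 2026.

A. Cutkosky, H. Mehta, and F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. In *ICML*, 2023.

C. Doerr and J. Lengler. Introducing elitist black-box models: When does elitist selection weaken the performance of evolutionary algorithms? arXiv:1508.06802, 2015.

Y. Drori and A. B. Taylor. Efficient first-order methods for convex minimization: A constructive approach. *Mathematical Programming*, 2020.

J. C. Duchi, M. I. Jordan, M. J. Wainwright, and A. Wibisono. Optimal rates for zero-order convex optimization: The power of two function evaluations. *IEEE Transactions on Information Theory*, 2015.

T. Glasmachers. Global convergence of the (1+1) evolution strategy. arXiv:1706.02887, 2017.

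A. A. Goldstein. Optimization of Lipschitz continuous functions. *Mathematical Programming*, 1977.

D. Golovin, J. Karro, G. Kochanski, C. Lee, X. Song, and Q. Zhang. Gradientless descent: High-dimensional zeroth-order optimization. In *ICLR*, 2020.

B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific Journal of Mathematics*, 1960.

P. Kerger. Closing the oracle-complexity gap in derivative-free convex optimization: A near-quadratic lower bound from exact function values. arXiv:2607.13335, 2026.

G. Kornowski and O. Shamir. An algorithm with optimal dimension-dependence for zero-order nonsmooth nonconvex stochastic optimization. *Journal of Machine Learning Research*, 2024.

Y. T. Lee, A. Sidford, and S. S. Vempala. Efficient convex optimization with membership oracles. In *COLT*, 2018.

J. Matyas. Random optimization. *Automation and Remote Control*, 1965.

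A. Palmieri, F. Rinaldi, and S. Shashaani. Extrapolation-based direct search for nonsmooth stochastic zeroth-order optimization. arXiv:2607.29408, 2026.

V. Yu. Protasov. Algorithms for approximate calculation of the minimum of a convex function from its values. *Mathematical Notes*, 1996.

P. Richtárik and A. Mahran. Near-optimal smooth convex optimization with a comparison oracle. arXiv:2611.29533, 2026.

F. J. Solis and R. J.-B. Wets. Minimization by random search techniques. *Mathematics of Operations Research*, 1981.

C. Zhang and T. Li. Comparisons are all you need for optimizing smooth functions. arXiv:2405.11454, 2024.

H. Zhang, C. Zhang, Z. Qi, and Z. Lin. Near-optimal lower bounds for randomized algorithms in exact value zeroth-order convex optimization. arXiv:2607.16558, 2026.

## A LOWER BOUND FOR MSS AND pMSS ALGORITHMS

*Proof of Theorem 1.* Put $\epsilon=1/(100d)$ and write $\theta=(\theta_1,z)$. We may replace $|\theta_1|$ by $\theta_1$ in $f$, since the two runs agree while the new one accepts only points with $\theta_1>0$.

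Consider the block of trials that uses one direction $s=(s_1,s_z)$ and step size $\alpha$. Let $r=\|z\|$ and
$$\lambda=\alpha\|s_z\|,\qquad a=-\frac{\epsilon s_1}{\|s_z\|},\qquad q=-\frac{\langle s_z,z\rangle}{r\|s_z\|},\qquad q_0=\frac{\lambda(1-a^2)}{2r}-a.$$
If $r=0$, no move occurs when $|a|\le\epsilon$, so assume $r>0$. The variable $q$ is independent of $(\lambda,a)$ and has density proportional to $(1-q^2)^{(d-4)/2}$. Moving $z$ by a distance $\mu$ changes $f$ by $r(\mu)-r-a\mu$, where $r(\mu)^2=r^2-2rq\mu+\mu^2$. In particular, success of the first trial implies $q\ge q_0$.

Modify the run so that a block makes no move if $|a|>\epsilon$, $q>1/2$ or $q_0>1/4$. This changes a block only if $|a|>\epsilon$ or $q>1/4$. A coordinate of a uniform unit vector in $\mathbb R^p$ exceeds $t$ with probability at most $e^{-pt^2/2}$ (Ball, 1997). So each block changes with probability at most $3e^{-(d-1)/32}$. Over the stated horizon, the total probability is at most $0.06$.

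Now condition on $(\lambda,a)$ with $|a|\le\epsilon$ and $q_0\le1/4$, and on $q\in[q_0,1/2]$. The block accepts $j\ge1$ steps. Put $\mu=j\lambda$. From $r(\mu)\le r+a\mu$ we get $\mu\le1.1r$ and $r(\mu)\le1.1r$, and the same bounds hold after $j-1$ steps. Acceptance of the last step gives
$$\lambda\big((2j-1)\lambda-2rq\big)=r(j\lambda)^2-r((j-1)\lambda)^2\le2.2\,\epsilon\lambda r.$$
Hence $\mu\le r(q+1.1\epsilon)+\lambda/2$. Since $\lambda/(2r)\le q_0+1.1\epsilon$,
$$r-r(\mu)\ge\frac{r^2-r(\mu)^2}{2r}=\mu\Big(q-\frac\mu{2r}\Big)\ge\mu\Big(\frac{q-q_0}2-2\epsilon\Big).\tag{4}$$

The conditional log-density of $q$ is $d$-Lipschitz on an interval of length at least $2/d$. The density is therefore at most $ed$, and $\mathbb E[q-q_0]\ge1/(6d)$.

Next, $\partial_qr(\mu)=-r\mu/r(\mu)$, and $\mu/r(\mu)$ increases with $\mu$ as long as $q\mu\le r$. So the decrease of $f$ in each accepted step is nondecreasing in $q$, and hence so is $j$. Chebyshev's association inequality and (4) give
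$$\mathbb E[r-r(\mu)]\ge\Big(\frac1{12d}-2\epsilon\Big)\mathbb E\mu\ge\frac{\mathbb E\mu}{16d}.$$

Summing over blocks gives $\mathbb E\sum\mu\le16d/(1000d)$. Thus $\sum\mu\le0.4$ with probability at least $0.96$. Each block changes $\theta_1$ by at most $\mu$, so on this event $\theta_1\ge1/2$ throughout. ∎

## B CONVERGENCE ANALYSIS FOR cMSS ALGORITHM

*Proof of Lemma 1.* Parametrize $J$ by arc length and let $\phi$ be the restriction of $f$. A success at $t'$ from the center $t$ implies $\phi(t')\le\phi(t)+2\nu$. A failure implies $\phi(t')\ge\phi(t)-2\nu$.

Let $\mu(t,\sigma)$ be the minimum of $\phi$ on $J\cap[t-\sigma,t+\sigma]$. We claim that the center $t^+$ after step $\sigma$ satisfies $\mu(t^+,\sigma)\le\mu(t,2\sigma)+4\nu$.

If $t+\sigma$ succeeds, convexity gives $\phi\ge\phi(t)-4\nu$ on the discarded interval $[t-2\sigma,t]$, and $t$ is retained. The case $t-\sigma$ is symmetric. If neither succeeds and $t+\sigma\in J$, convexity gives $\phi\ge\phi(t+\sigma)-2\nu$ on $[t+\sigma,t+2\sigma]$, and $t+\sigma$ is retained. The left side is symmetric. This proves the claim. Sum it over the steps and use $\phi(t)\le\mu(t,\sigma_{\min})+\sigma_{\min}$. ∎

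*Proof of Lemma 2.* Work in the strip of points $(u_0+xw,t)$ with $t\in W$, and call $x$ the abscissa. Put $X=h/\kappa$, and let $z$ minimize $f$ at abscissa $X$. All visited points have $x\le22Lh\le X-2h$.

At the start of a phase, let $\theta$ have abscissa $x$ and slack $\lambda$. Let $a^\star$ be the slope of the segment $[\theta,z]$, and define the *reach*
$$r=\lambda/|a-a^\star|\in(0,\infty].$$
For each $H$, let $C_H$ be the interval of points of the strip at abscissa $x+H$ where $f\le f(\theta)$. Let $\lambda_H$ be its length, and let $p_H$ be the point of $[\theta,z]$ at this abscissa.

By hypothesis, $f(z)\le f(\theta)-\gamma(X-x)$. Convexity gives $f(p_H)\le f(\theta)-\gamma H$, so $p_H\in C_H$ and $\gamma H\le\lambda_H\le2\tau$. The sublevel set also contains the triangle spanned by $z$, $\theta$ and the minimizer at abscissa $x$. Hence $\lambda_H\ge\lambda/2$. It follows that $p_H$ is within $H|a-a^\star|\le2H\lambda_H/r$ of the *prediction* $\theta+Hw+aHe$.

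The grid of spacing $\sigma$ meets every closed interval of length $\sigma$ that lies within $M\sigma$ of the prediction. We derive three facts.

**(i)** *If $H\le Mr/8$, some grid at step $H$ meets $C_H$.* Take the power of two $\sigma\in(\lambda_H/2,\lambda_H]$, which lies in $[\gamma H,2\tau]$. A subinterval of $C_H$ of length $\sigma$ containing $p_H$ lies within $(4H/r+1)\sigma\le M\sigma$ of the prediction.

**(ii)** *The successful grid has $\sigma>\lambda_H/2$.* Otherwise $C_H$ contains an interval of length $2\sigma$ within $(M+3)\sigma\le2M\sigma$ of the prediction. The preceding grid would then have succeeded.

**(iii)** *After a success at step $H$ with new slack $\lambda'$, the new reach is $r'\ge H\lambda'/(2\lambda_H)$.* The new point is within $\lambda_H$ of $p_H$. So the new values of $a$ and $a^\star$ each differ from the old $a^\star$ by at most $\lambda_H/H$.

Suppose $r\ge H_{\min}$, and let $H_0$ be the largest power of two not exceeding $\min\{h,Mr/8\}$. By (i), the phase succeeds at some $H\ge H_0$. If $H_0=h$, the routine returns *done*. Otherwise $H_0>Mr/16$.

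By (iii), the event $r'\le y$ requires the successful grid to contain a point of slack at most $2y\lambda_H/H$. For a given grid, this has probability at most $4y\lambda_H/(H\sigma)$. By (ii),
$$\mathbb P(r'\le y)\le\sum_{H\ge H_0}\ \sum_{\sigma>\lambda_H/2}\frac{4y\lambda_H}{H\sigma}\le\frac{32y}{H_0}.$$
Integrating this bound gives
$$\mathbb E\big[(r')^{-1/2}\big]\le2\sqrt{32/H_0}\le\tfrac12r^{-1/2}.$$

Let $r_j$ be the reach after $j$ phases, with $r_j=\infty$ once the routine is done. Then $2^jr_j^{-1/2}$, stopped when $r_j<H_{\min}$, is a nonnegative supermartingale. Initially $|a-a^\star|\le2\tau/X\le\kappa^{-12}$, so $r_0\ge\kappa^{-2}H_{\min}$.

By the maximal inequality, the reach ever falls below $H_{\min}$ with probability at most $\kappa$. If it does not, the routine can be stuck only if $r_{22L-1}<h$. By Markov's inequality, this case has probability at most $2^{1-22L}\sqrt{h/r_0}\le2\kappa^2\le\kappa$. ∎

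*Proof of Lemma 3.* Put $r=\rho\kappa^7$ and $a=2r\sqrt d$, and let $(b_i)$ be an orthonormal basis of $e^\perp$. Define
$$D_i=\psi(U+ab_i)+\psi(U-ab_i)-2\psi(U)\ge0.$$
Along any line parallel to $b_i$, this second difference integrates to at most $2a^2$. Hence $\mathbb ED_i\le a^2/\rho$.

The convex function $\chi(y)=\psi(U+y)-\psi(U)-\langle g,y\rangle$ is nonnegative and satisfies $\chi(\pm ab_i)\le D_i$. So $0\le\chi\le\sum_iD_i$ on the ball of radius $2r$. It is therefore $(\sum_iD_i/r)$-Lipschitz on the ball of radius $r$. This constant has mean at most $4d^2\kappa^7\le\kappa\gamma$, and Markov's inequality concludes the proof. ∎

*Proof of Lemma 4.* The line search uses $j\le40NL+4$ step sizes. By Lemma 1,
$$\psi(U)-\|U\|\ge\min_{t\in I}f(m+te)-3\nu\ge f(m)-(4j+4)\nu\ge f(m)-\kappa\tau.$$
The line passes within distance 2 of the origin. So the projection of $\theta^\star$ onto it has norm at most $\sqrt5$, and the height of $\theta^\star$ lies in $I$. Since $0\in I$ and $\|\theta^\star-m\|\le5$, the point $y=m+\frac\tau5(\theta^\star-m)$ has height in $W$. Using $g\perp e$ and $\|g\|\le1$,
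$$f(m)-\tfrac\tau5\big(f(m)-f(\theta^\star)\big)\ge f(y)\ge\psi(U)+\big\langle g,\tfrac\tau5(\theta^\star-m)-U\big\rangle\ge f(m)-\kappa\tau+\tfrac\tau5\langle g,\theta^\star-m\rangle.$$
Thus $\langle g,m-\theta^\star\rangle\ge\varepsilon-\nu-5\kappa$. Finally, $|\langle g,c-m\rangle|\le\kappa$. ∎

*Proof of Theorem 2.*

**Number of trials.** A phase has $\mathcal O(L^2)$ grid points, so SIGN costs $\mathcal O(L^3)$. An iteration makes $\mathcal O(dL)$ calls to SIGN. Its first line search costs $\mathcal O(NL)=\mathcal O(dL^2)$. The total, counting skipped points, is at most $Q=\mathcal O(NdL^4)$.

**Exceptional events.** By monotonicity, it suffices to follow the run while $f(\theta)>f(\theta^\star)+\varepsilon$. We exclude the events below, bounding each probability conditionally on the past.

- **(E1)** Consider a perturbation $\rho_ks$ of a center $y$, drawn at the start, in step 3 of iteration $k$, or in step 7 of iteration $k-1$. The direction $e$ of iteration $k$ is fixed before $s$ is drawn. Hence so are the window $W$ and the function $\psi$ defined by $m=y$. Write $y+\rho_ks=(U,t)$. We exclude that $\|s\|>1/\kappa$, that the conclusion of Lemma 3 fails, or that $t$ is within $\kappa\eta$ of $t^\star(U)+\eta\mathbb Z$. Since $t\sim\mathcal N(0,\rho_k^2)$ is independent of $U$ and $\rho_k\ge\eta$, the probability is $\mathcal O(\kappa)$.

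- **(E2)** For each grid of SLIDE, we exclude that one of its points has slack below $\kappa\sigma$. When $H=h$, we also exclude that its heights are within $\kappa\eta$ of $t^\star(u)+\eta\mathbb Z$. In that case $\sigma$ is a multiple of $\eta$, so the total probability is at most $4\kappa$.

- **(E3)** We exclude that a slide satisfying the hypotheses of Lemma 2 is stuck. This has probability at most $2\kappa$.

- **(E4)** Let $g\ne0$ be the subgradient of Lemma 4. We exclude that $|\langle g,w_1\rangle|<\kappa\|g\|$, or that some ratio $\langle g,w_i\rangle/\langle g,w_1\rangle$ is within $\kappa^2$ of $\kappa(\mathbb Z+\xi_i)$. The probability is $\mathcal O(d\kappa)$ per iteration.

- **(E5)** In step 7, we exclude that an unperturbed trial point $y$ with $H=h$ satisfies $|f(y)-f(\theta)|\le\nu'$, where $\nu'=\rho_{k+1}/\kappa$. We show below that this has probability at most $\kappa$ per grid.

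The total probability is $\mathcal O(Q\kappa)$, which is at most $\beta$ for large $C$.

**Invariant.** At the start of iteration $k$:

- $\|m\|\le3+k/N$;
- $c$ is within $\kappa$ of the line $m+\mathbb Re$;
- $\theta$ is a perturbation of $m$ covered by (E1).

This holds for $k=1$. The first line search of step 3 preserves it, whether or not a trial succeeds. The invariant also implies that $W$ has length at least $\tau$.

Let $(U,t)$ be the point after that line search, and let $g\in\partial\psi(U)$. By (E1), $t\in W$ and POLISH produces a ready point. Lemma 4 gives $\langle g,c-\theta^\star\rangle\ge\varepsilon/2$, so $\|g\|\ge\varepsilon/4$.

The slides of this iteration move $u$ by a total of $\mathcal O(dL^2h)\le h/\kappa$. All segments required by Lemma 2 therefore lie in the ball where $\psi-\langle g,\cdot\rangle$ is $\gamma$-Lipschitz.

**SIGN is correct and preserves readiness.** By (E4), every tested direction satisfies $|\langle g,w\rangle|\ge\kappa^4\varepsilon/12\ge2\gamma$. Suppose that $\theta=(u_0,t_0)$ is ready.

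If $\langle g,w\rangle\le-2\gamma$, Lemma 2 applies because $\kappa\eta=\kappa^{-14}H_1$. The first slide returns *done*, and the answer is $-$.

If $\langle g,w\rangle\ge2\gamma$, every trial point with $H=h$ has value at least $\psi(u_0)+\gamma h>\psi(u_0)+\eta$. So the first slide is stuck, and the answer is $+$. By (E2), the slack is then at least $\kappa\gamma H_1=\kappa^{-14}H_2$. Lemma 2 applies to the second slide, which returns *done*.

In both cases, the last accepted grid has $H=h$. By (E2), POLISH restores a ready point.

**The cut.** Since all signs are correct, $w_1+\sum_{i\ge2}q_iw_i$ is within $\kappa\sqrt d$ of $g/\langle g,w_1\rangle$, a vector of norm at least 1. Hence $\|n-g/\|g\|\|\le2\kappa\sqrt d\le\varepsilon/8$. As $\|g\|\le1$ and $\|c-\theta^\star\|\le2$, inequality (1) follows.

**Step 7.** Without perturbations, this slide returns *done* by Lemma 2. Couple the perturbed slide to it. On the segment carrying a grid with $H=h$, the minimum of $f$ is at most $f(\theta)-\gamma h$. Shrink the interval $\{f\le f(\theta)+\nu'\}$ toward the minimizer by the factor $1-2\nu'/(\gamma h)$. By convexity, the result lies in $\{f<f(\theta)-\nu'\}$.

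The heights excluded in (E5) thus have total length at most $4\tau\nu'/(\gamma h)$. A grid of spacing at least $\gamma h$ meets them with probability at most $4\tau\nu'/(\gamma h)^2=4\kappa^8$.

Outside (E1) and (E5), the two slides receive the same answers. So step 7 ends by accepting a perturbed point. Its center is within $3\tau\le\min\{\kappa,1/N\}$ of both the old center and the point used to define $e'$. The invariant holds for $k+1$.

**Conclusion.** If the final point is not $\varepsilon$-optimal, then (1) holds in all $N$ iterations.

Under rule (a), each iteration decreases $\|c-\theta^\star\|^2$ by at least $\varepsilon^2/16$. This is impossible $N$ times.

Under rule (b), $\Omega$ always contains the ball of radius $\varepsilon/8$ around $(1-\varepsilon/8)\theta^\star$. A halfspace bounded by a hyperplane through the centroid keeps at most a fraction $1-1/e$ of the volume (Grünbaum, 1960). Hence $(\varepsilon/8)^d\le(1-1/e)^N$, which contradicts the choice of $N$. ∎

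## C CONVERGENCE ANALYSIS FOR mMSS ALGORITHM

Fix a round and put $\ell=2Lk$. For $x\in[0,\ell]$, let $A_x$ be the set of vectors $s$ for which the trial at $x$ succeeds, and let $p(x)=\mathbb P(s\in A_x)$. The probability of no success before $x$ is
$$S(x)=\exp\Big(-\Lambda p(0)-\Lambda\int_0^xp\Big).$$
By the marking property of Poisson processes, for integrable $\phi$,
$$\mathbb E[\phi(\bar s);\text{ short}]=\int_0^\ell\Lambda S(x)\,\mathbb E[\phi(s)\mathbf 1_{A_x}]\,dx.\tag{5}$$
Differentiating the Gaussian density of the trial point gives
$$p'(x)=-\mathbb E[Z(s)\mathbf 1_{A_x}],\qquad Z(s)=B\langle s,b\rangle+\|s\|^2-d.\tag{6}$$

*Proof of Lemma 5.* A round has at most $T$ trials in expectation. So $\mathbb Ee^{\|\bar s\|^2/4}\le1+T2^{d/2}\le e^{V/4}$, and Jensen's inequality gives the first claim.

Put $J=\int_0^\ell\Lambda Sp^2$. Using (5), (6) and $S'=-\Lambda pS$, integration by parts yields
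$$\mathbb E[Z(\bar s);\text{ short}]=-\int_0^\ell\Lambda Sp'=\Lambda p(0)e^{-\Lambda p(0)}-\Lambda p(\ell)S(\ell)-\Lambda J\le1-\Lambda J.$$
Therefore $B\,\mathbb E\langle\bar s,b\rangle\le d+1-\Lambda J$. Since $J\ge0$ and $|\mathbb E\langle\bar s,b\rangle|\le\sqrt V$, we obtain both
$$\mathbb E\langle\bar s,b\rangle\le\varepsilon\zeta\qquad\text{and}\qquad J\le\frac{d+1+B\sqrt V}\Lambda\le\zeta.$$

Let $\Phi$ be the standard normal distribution function. The Gaussian isoperimetric inequality states that the $r$-neighborhood of a set of measure $p$ has measure at least $\Phi(\Phi^{-1}(p)+r)$ (Borell, 1975). By (3), if $s$ is within $\varepsilon t$ of $A_x$, then $s+tv\in A_x$. Hence
$$\mathbb P(s+tv\in A_x)\ge\Phi\big(\Phi^{-1}(p(x))+\varepsilon t\big).$$
Differentiating at $t=0$ gives
$$\mathbb E[\langle s,v\rangle\mathbf 1_{A_x}]\ge\varepsilon\,\Phi'(\Phi^{-1}(p))\ge\tfrac\varepsilon2p(1-p).$$
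By (5), $\mathbb E\langle\bar s,v\rangle\ge\frac\varepsilon2(q-J)$. Combining the bounds proves the second claim. ∎

*Proof of Lemma 6.* Let $A$ be the set of points that are not $\nu$-free. Take independent $Y\sim\mu$ and $Z_1,Z_2\sim\mathcal N(0,\nu^2I_d/2)$, and put $Y_i=Y+Z_i$. Conditioning on $(Z_1,Z_2)$ shows that $(Y_1,Y_2)$ is within total variation $\omega^2$ of $(Y,Y+\nu s)$.

Given $Y$, the points $Y_1$ and $Y_2$ are independent and identically distributed. By Jensen's inequality and symmetry,
$$\mathbb P(Y_1\in A)^2\le\mathbb P(Y_1,Y_2\in A)\le2\,\mathbb P\big(Y_1\in A,\ F(Y_2)\le F(Y_1)\big)\le2(2\omega^2+\omega^2).$$
Thus $\mu(A)\le\sqrt6\,\omega+\omega^2\le4\omega$. ∎

*Proof of Lemma 7.*

**Part 1.** By (6) and the Cauchy–Schwarz inequality, $|p'|\le\sqrt{(B^2+2d)p}$. So $\sqrt p$ is $B$-Lipschitz. Since $p(\ell)\ge\omega^2$, we get $\int_0^\ell p\ge\omega^3/(8B)$. Hence $S(\ell)\le e^{-1/(8\omega)}\le8\omega$.

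**Part 2.** The round is long with probability at least $1-q-8\omega$. If $p(0)<e^{-L}$, this probability is at most $\omega$ by (2), and the claim is trivial.

Otherwise $|\mathbb E[\langle s,v\rangle\mid A_0]|\le\sqrt{2\ln(1/p(0))}\le\sqrt{2L}$. For $t=1/(4\sqrt L)$, Jensen's inequality gives
$$\mathbb P(s-tv\in A_0)=\mathbb E\big[e^{-t\langle s,v\rangle-t^2/2}\mathbf 1_{A_0}\big]\ge p(0)/2.$$
By (3), $s-tv\in A_0$ implies a decrease of at least $\varepsilon t\sigma_0=D$. So a long round achieves this decrease with conditional probability at least $1/2$.

**Part 3.** By (2), the probability of accepting a trial whose success probability is below $e^{-L}$ is at most $\omega$. Condition on acceptance at a value of $x$ with success probability $p\ge e^{-L}$. The accepted point has law $\mu$, a Gaussian of covariance $\sigma^2I_d$ conditioned on $\{f\le f(\theta)\}$.

A translation by $z$ changes the Gaussian density by at most $\|z\|/\sigma$ in $L^1$. It changes the indicator of the sublevel set only where $|f-f(\theta)|\le\|z\|$. By (3), this region meets each line parallel to $v$ in length at most $2\|z\|/\varepsilon$. Its Gaussian measure is thus at most $\|z\|/(\varepsilon\sigma)$. Hence
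$$\mathrm{TV}(\mu,\mu_z)\le\frac{\|z\|}{p\varepsilon\sigma}.$$
Since $\nu_{k+1}\le e^{-2L}\sigma$, inequality (2) gives the hypothesis of Lemma 6 with $\nu=\nu_{k+1}$. That lemma contributes the remaining $4\omega$. ∎

*Proof of Theorem 3.* Divide the rounds into blocks of $n$, and call the point at the start of a block its *anchor*. Suppose that an anchor $\theta_a$ is not $(1,\varepsilon)$-stationary. The set $\mathcal G=\partial_1f(\theta_a)$ is compact and convex, so there is a unit vector $v$ with $\langle g,v\rangle\le-\varepsilon$ for all $g\in\mathcal G$. Define
$$\tilde f(y)=\min_{\|z-\theta_a\|\le1}\Big[f(z)+\max_{g\in\mathcal G}\langle g,y-z\rangle\Big].$$
By the mean value theorem for Lipschitz functions, $\tilde f=f$ on the unit ball around $\theta_a$. Also $\tilde f(y+w)\le\tilde f(y)+\max_{g\in\mathcal G}\langle g,w\rangle$, so $\tilde f$ satisfies (3).

Consider an auxiliary run with the same randomness that uses $\tilde f$ in each block. Stop it at the first stationary anchor, or after the initialization or round in which one of these *accidents* occurs:

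- a vector with $\|s\|^2>V$ is drawn;
- a round has no success;
- the point passed on to round $k$ is not $\nu_k$-free for $f$.

Call a round *alive* if the run has not stopped before it. When $\|s\|^2\le V$, a step has length at most $\sigma_0(B+\sqrt V)\le1/(2n)$. Until an accident, all trials therefore stay within $1/2$ of the anchor, and the auxiliary run equals the true run.

We have $\mathbb P(\|s\|^2>V)\le2^{d/2}e^{-V/4}\le e^{-2L}$. So in an alive round, TRY$(\theta+\nu_ks)$ succeeds for $\tilde f$ with probability at least $2\omega^2-e^{-2L}\ge\omega^2$. Lemmas 5 and 7 therefore apply.

By (2) and Lemma 7, an alive round has an accident with probability at most $14\omega$. By Lemma 6, the initialization has one with probability at most $5\omega$. The total is at most $19\zeta$.

Set $\bar s_k=0$ in rounds that are not alive. Since $\Pi$ is nonexpansive,
$$\|b_{k+1}-v\|^2\le\|b_k-v\|^2-2\eta\langle\bar s_k,v-b_k\rangle+\eta^2\|\bar s_k\|^2.$$
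Summing over a block and taking expectations gives
$$\mathbb E\sum_k\langle\bar s_k,v-b_k\rangle\le\frac2\eta+\frac{\eta nV}2=2\sqrt{nV}\le2n\varepsilon\zeta.$$
By Lemma 5, each block has at most $7\zeta n$ alive short rounds in expectation.

All alive rounds except possibly the last are rounds of the true run, which starts within $\Delta+1$ of $\inf f$. So at most $1+(\Delta+1)/D\le\zeta K$ alive rounds achieve a decrease of $D$. Part 2 of Lemma 7 now gives
$$\zeta K\ge\frac12\Big(\sum_{k=1}^K\mathbb P(\text{round }k\text{ is alive})-7\zeta K-9\omega K\Big).$$
These probabilities are nonincreasing in $k$, so round $K$ is alive with probability at most $18\zeta$. With probability at least $1-37\zeta\ge1-\beta$, the true run therefore reaches a stationary anchor. ∎
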